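\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\deq}{\mathrel{\mathop:}=}
\newcommand{\KL}[2]{D_\mathrm{KL}(#1\,\|\,#2)}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{The layer-wise training guarantee from H\"older's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep generative model can be trained from the bottom up, by fitting the
lowest layer as if the others could produce any distribution. Arnold and
Ollivier proved that the log-likelihood lost in this way is at most a
Kullback--Leibler divergence on the hidden layer. We prove their theorem
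with one application of H\"older's inequality and a limit. The proof
needs no posterior distribution, no fixed-point equation and no
derivative of the likelihood. The same computation gives a sharp bound
when the lowest layer is imperfectly trained.
\end{abstract}

\section*{Introduction}

Generative models with hidden variables are often trained in stages. One
first learns how to produce the data from a hidden representation, and
only afterwards learns a model of that representation. The first stage is
thus completed without knowing what the second will achieve, and it is
natural to ask how much this costs compared with joint training.

Arnold and Ollivier \cite[Theorem~1]{AO} gave an answer. If the bottom
layer is optimized together with an unconstrained distribution on the
hidden variable, their \emph{best latent marginal} (BLM), then the cost
is at most the Kullback--Leibler divergence from this marginal to the
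distribution that the upper layers eventually produce.

Their proof has two main steps. It bounds the loss by an average over
posterior distributions, and then shows, through the
expectation-maximization (EM) algorithm, that the BLM equals its own
averaged posterior. The second step can be shortened with the optimality
conditions for mixture likelihoods \cite{Lindsay,Lastras}, but every
proof known to us contains this fixed-point property in some form.

Here we do without it. We compare the BLM with one explicit competitor,
obtained by pushing the BLM \emph{away} from the distribution of the
upper layers. By H\"older's inequality, if the upper layers lost too much
likelihood, this competitor would be better than the BLM.

In Section~\ref{sec:models} we fix the notation. The theorem is stated in
Section~\ref{sec:thm} and proved in Section~\ref{sec:proof}; nothing that
comes later is needed for it. We then compare the argument with earlier
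ones (Sections~\ref{sec:EM} and~\ref{sec:renyi}) and apply it to an
imperfectly trained bottom layer (Section~\ref{sec:imperfect}).

\section{Generative models with a hidden layer}
\label{sec:models}

We keep the setting of \cite{AO}. The observed variable $\x$ and the
hidden variable $\h$ take values in finite or countable sets, and the
model is
\[
P_\theta(\x)=\sum_\h P_{\theta_I}(\x|\h)\,P_{\theta_J}(\h).
\]
Here $\theta_I$ describes the bottom layer and $\theta_J$ all the layers
above it. Both parametric families are arbitrary, and probabilities may
vanish.

The dataset is given as a finitely supported distribution $P_\D$ on $\x$.
For any summable weights $W(\h)\geq 0$, normalized or not, put
\[
\ell(\theta_I,W)\deq \E_{\x\sim P_\D}
\left[\log\sum_\h P_{\theta_I}(\x|\h)\,W(\h)\right]\in[-\infty,\infty).
\]
Multiplying $W$ by a constant $c>0$ adds $\log c$ to $\ell$.

The performance of the model $(\theta_I,\theta_J)$ is its log-likelihood
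$\ell(\theta_I,P_{\theta_J})$. We write $(\theta_I^*,\theta_J^*)$ for the
global optimum and $\ell^*$ for its performance, which is taken to be
finite so that differences of performance make sense. As in \cite{AO},
the optimum is assumed to be unique. This only serves to turn
``optimal'' into ``equal to $(\theta_I^*,\theta_J^*)$''.

\section{Layer-wise learning}

\subsection{The guarantee}
\label{sec:thm}

The bottom layer is trained along with an inference model $q(\h|\x)$.
Feeding the data to $q$ gives a distribution on the hidden variable,
\[
q_\D(\h)\deq\sum_{\x} q(\h|\x)\,P_\D(\x),
\]
which stands in for the upper layers during the first stage and becomes
their target during the second.

\begin{thm}[Arnold and Ollivier]
\label{thm:main}
Let $(\hat\theta_I,\hat q)$ maximize $\ell(\theta_I,q_\D)$ over all
$\theta_I$ and all conditional distributions $q(\h|\x)$. Then:
\begin{itemize}
\item If $P_{\hat\theta_J}=\hat q_\D$ for some $\hat\theta_J$, then
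$(\hat\theta_I,\hat\theta_J)=(\theta_I^*,\theta_J^*)$.
\item For every $\theta_J$,
\[
\ell^*-\ell(\hat\theta_I,P_{\theta_J})\leq \KL{\hat q_\D}{P_{\theta_J}}.
\]
\end{itemize}
\end{thm}

The distribution $\hat q_\D$ is the best latent marginal. It need not be
unique, nor have full support. The first statement is the case of the
second in which the divergence is zero, so we only have to prove the
second.

\subsection{Extrapolating beyond the best latent marginal}
\label{sec:proof}

We use H\"older's inequality in the following form: for nonnegative
$a_\h,b_\h$ and $0<\lambda<1$,
$\sum_\h a_\h^{\lambda}b_\h^{1-\lambda}\leq
(\sum_\h a_\h)^{\lambda}(\sum_\h b_\h)^{1-\lambda}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $Q=\hat q_\D$, $S=P_{\theta_J}$ and $L=\ell(\hat\theta_I,\cdot)$.
Every distribution on $\h$ is a $q_\D$ (let $q$ ignore $\x$), so
$(\hat\theta_I,Q)$ maximizes $\ell$ over all bottom layers and all
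distributions on $\h$. In particular $\ell^*\leq L(Q)$, and it is enough
to show that $L(Q)-L(S)\leq\KL{Q}{S}$. We may assume that $S>0$ wherever
$Q>0$, as otherwise the divergence is infinite.

Suppose first that $\h$ takes finitely many values. For $t>0$ define
\[
R\deq Q\cdot(Q/S)^t,\qquad Z_t\deq\sum_\h R(\h),
\]
with $R=0$ where $Q=0$. Then $Q=R^{1/(1+t)}S^{t/(1+t)}$, so H\"older's
inequality gives, for each $\x$,
\[
\Big(\sum_\h P_{\hat\theta_I}(\x|\h)Q(\h)\Big)^{1+t}
\leq
\Big(\sum_\h P_{\hat\theta_I}(\x|\h)R(\h)\Big)
\Big(\sum_\h P_{\hat\theta_I}(\x|\h)S(\h)\Big)^{t}.
\]
The left side is positive on the data, since $L(Q)$ is finite. Taking
logarithms and averaging over $\x$, we get the first inequality in
\begin{equation}
\label{eq:key}
t\,\big(L(Q)-L(S)\big)\;\leq\;L(R)-L(Q)\;\leq\;\log Z_t.
\end{equation}
The second one is $L(R/Z_t)\leq L(Q)$, which holds because $Q$ is optimal.
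Divide by $t$ and let $t\downarrow0$. Since $Z_0=1$,
\[
L(Q)-L(S)\leq\frac{dZ_t}{dt}\Big|_{t=0}
=\sum_\h Q(\h)\log\frac{Q(\h)}{S(\h)}=\KL{Q}{S}.
\]
This proves the theorem for a finite hidden space, such as a layer of
binary units.

If $\h$ takes infinitely many values, we only need to keep $Z_t$ finite.
The proof of~\eqref{eq:key} did not use that $S$ sums to $1$, so we may
replace $S$ with $S+\delta Q$ for $\delta>0$. The ratio
$w\deq Q/(S+\delta Q)$ is at most $1/\delta$ and at most $Q/S$. As
$\log Z_t\leq Z_t-1$,
\[
L(Q)-L(S+\delta Q)\leq \E_{\h\sim Q}\,\frac{w^t-1}{t}
\;\xrightarrow[t\downarrow0]{}\;\E_{\h\sim Q}\log w\leq\KL{Q}{S}.
\]
The limit is by monotone convergence: $(w^t-1)/t$ decreases to $\log w$,
and is at most $1/\delta$ for $t\leq1$. Finally
$L(S+\delta Q)\to L(S)$ as $\delta\downarrow 0$, term by term in the
finite average over $\x$.
\end{proof}

\subsection{Relation with expectation-maximization}
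\label{sec:EM}

To see what has been removed, let us recall the earlier argument in its
shortest form known to us. With $Q$, $S$ and $L$ as above, one introduces
the posterior distributions and their average over the data,
\[
Q(\h|\x)=\frac{P_{\hat\theta_I}(\x|\h)Q(\h)}
{\sum_{\h'}P_{\hat\theta_I}(\x|\h')Q(\h')},
\qquad
\bar Q(\h)=\sum_\x Q(\h|\x)P_\D(\x).
\]
Applying Jensen's inequality under each posterior, and exchanging the
sums over $\x$ and $\h$, gives
\begin{equation}
\label{eq:old}
L(Q)-L(S)\leq\sum_\h\bar Q(\h)\log\frac{Q(\h)}{S(\h)}.
\end{equation}
This is the log sum step of \cite[Proposition~6]{AO}, and a form of the
evidence lower bound. The right side has weights $\bar Q$ instead of $Q$,
so a second argument is required, to prove that $\bar Q=Q$.

In \cite[Proposition~7]{AO} this is done by identifying $Q\mapsto\bar Q$
with a step of the EM algorithm \cite{DLR}. There are two quicker ways.
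One is to differentiate $L$ on the simplex and write the Kuhn--Tucker
conditions, as in Lindsay's theory of mixture likelihoods \cite{Lindsay}
or in rate-distortion theory \cite[Section~3.2]{Lastras}. The other is to
apply~\eqref{eq:old} a second time, with $S=\bar Q$, and to use the
equality case of Gibbs' inequality; this is the usual proof that EM
improves the likelihood (compare \cite[Section~3.1]{Lastras}).

Another close result is the relative smoothness inequality of Kunstner,
Kumar and Schmidt \cite[Proposition~1]{KKS}. For exponential families, it
bounds a difference of log-likelihoods by a gradient term plus a
Kullback--Leibler divergence. On a finite hidden space, it yields the
bound of Theorem~\ref{thm:main} at a BLM of full support, where the
gradient vanishes. Its proof also goes through the posterior, and the
vanishing of the gradient is again the equation $\bar Q=Q$.

These arguments and ours all rest on the convexity of the logarithm of a
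sum of exponentials. The difference is that in~\eqref{eq:key} optimality
is used just as it is defined, by comparing two values of $L$. The data
and the bottom layer then disappear from the bound at once, and the
weights $Q$ are already the right ones. Thus the posteriors, their
average and the whole second argument are no longer needed.

\subsection{Relation with R\'enyi divergences}
\label{sec:renyi}

The ingredients of the proof are classical. The quantity
\[
D_{1+t}(Q\,\|\,S)\deq\frac1t\log\sum_{\h:\,Q(\h)>0}Q(\h)^{1+t}S(\h)^{-t}
=\frac1t\log Z_t
\]
is the R\'enyi divergence of order $1+t$. The tilted distribution $R/Z_t$
and the passage to the Kullback--Leibler divergence as $t\to0$ are
standard in its theory; see van Erven and Harremo\"es \cite{vEH}.

Changing measure by H\"older's inequality, at the price of a R\'enyi
divergence, is also well known; see Atar, Chowdhary and Dupuis
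\cite[Corollary~2.4]{ACD}. In that use, the function being integrated is
put into one of the two factors and raised to a power. We instead keep
$P_{\hat\theta_I}(\x|\h)$ to the first power in both factors, so that
each remains a likelihood and optimality can be applied. To our
knowledge, Theorem~\ref{thm:main} has not been derived in this way
before.

\subsection{Imperfect training of the bottom layer}
\label{sec:imperfect}

Arnold and Ollivier point out that their bound requires the first stage
to be solved exactly. Indeed, the equation $\bar Q=Q$ generally fails for
an approximate maximizer. The comparison made in~\eqref{eq:key}, on the
other hand, only changes by the optimization error.

\begin{prop}
\label{prop:approx}
Suppose that $\ell(\theta_I,q_\D)$ is within $\varepsilon$ of its supremum
over all bottom layers and all conditional distributions. Then for every
$\theta_J$ and every $t>0$,
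\[
\ell^*-\ell(\theta_I,P_{\theta_J})\leq
D_{1+t}(q_\D\,\|\,P_{\theta_J})+\Big(1+\frac1t\Big)\varepsilon.
\]
\end{prop}

\begin{proof}
Take $Q=q_\D$, $S=P_{\theta_J}$ and $L=\ell(\theta_I,\cdot)$. We may
assume that the divergence is finite, so that $R$ is well defined and
$Z_t<\infty$. The first inequality of~\eqref{eq:key} is unchanged, and
now $L(R/Z_t)\leq L(Q)+\varepsilon$. Hence
$L(Q)-L(S)\leq(\log Z_t+\varepsilon)/t$. Add to this the inequality
$\ell^*-L(Q)\leq\varepsilon$.
\end{proof}

\begin{rem}
The bound is attained for every $t>0$ and all positive distributions
$Q,S$ on a finite set. Let the only available bottom layer be $\x=\h$,
let $P_\D=R/Z_t$ and $q_\D=Q$, and let the upper layers be able to
produce both $S$ and $P_\D$. Then the supremum is $\ell^*=L(R/Z_t)$, and
each sum in H\"older's inequality has a single term. With
$\varepsilon=\ell^*-L(Q)$, every step above is an equality.
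\end{rem}

\section*{Conclusions}

The layer-wise guarantee of Arnold and Ollivier follows from the fact
that the best latent marginal $Q$ performs at least as well as the
distribution proportional to $Q\,(Q/S)^t$, where $S$ is the distribution
of the upper layers. H\"older's inequality turns this into a bound by a
R\'enyi divergence, and the theorem is the limit $t\to0$.

Since only values of the likelihood are compared, the guarantee persists
when the first stage is solved up to an error $\varepsilon$. Estimating
$\varepsilon$ for a given training method is a separate question, which
we have not addressed.

\end{document}
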